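\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\tr}{\mathbf{tr}}
\newcommand{\Lmn}{\mathcal{L}_{m,n}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Stochastic stability in atomic signaling games by flow balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a signaling game with $m\ge2$ objects, $n\ge2$ symbols and $N\ge2$ agents who copy the fittest agent and occasionally mutate. The main theorem of Fox, Touri and Shamma asserts that the stochastically stable states are those in which all agents share an efficient language. For $m=n$ and $N\ge3$ we give a short, self-contained proof. It uses no resistance trees and no general theorem on perturbed Markov chains, only the fact that a stationary chain enters a set as often as it leaves it. These are all the cases in which the assertion is true: if $m\ne n$ or $N=2$, we show that agreement on any language, however inefficient, is stochastically stable. Finally, if fitness also counts an agent's interaction with herself, the same argument proves the assertion for all $m,n,N\ge2$.
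\end{abstract}

\section{Introduction}

A population that communicates must somehow agree on what its signals mean, and usually nobody is in a position to impose an agreement. Signaling games \cite{Lewis,TrapaNowak} isolate this problem. Each agent has a rule for naming objects and a rule for interpreting names, and is rewarded when a name is understood.

Whether evolution finds efficient rules depends on the model. In a continuum of agents, the replicator dynamics can end at inefficient states from a set of initial conditions of positive measure \cite{Huttegger,Paw08}. Finite populations behave more favorably under the Moran process with weak selection \cite{Paw07}. Fox, Touri and Shamma \cite{FTS} studied a finite, or ``atomic'', population driven by imitation and rare mutation. Their main result, Theorem~2 of \cite{FTS}, states that the stochastically stable states are exactly those in which everyone uses the same efficient language.\footnote{All numbering and comments refer to the arXiv version of \cite{FTS}.} Their argument rewires spanning trees and appeals to Young's characterization of stochastic stability \cite{Young}.

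In this paper we prove that theorem by equating the stationary flows into and out of three sets. The proof covers equal numbers of objects and symbols and at least three agents, with every mutation radius and all revision probabilities allowed in \cite{FTS}. The theorem is stated in \cite{FTS} without these two restrictions, but we show that it is false whenever either is dropped. We also show that the unrestricted statement becomes true once fitness includes self-interaction.

Several ingredients come from earlier work. The fitness comparison for a lone mutant, the improvement of an inefficient language and the use of relabeling are from \cite{FTS}, and the strictness of efficient languages in the square case is from \cite{TrapaNowak}. All are proved again below. The idea that a set is selected if it can be reached through single mutations, but cannot be escaped with one, appears in the work of N\"oldeke and Samuelson \cite{NS} and in Ellison's radius--modified coradius theorem \cite{Ellison}. Other general tools are the embedded chain of Fudenberg and Imhof \cite{FI} and the reductions of Betz and Le Roux \cite{BL}, which start from a balance identity for escape probabilities. The simplification here is that none of this theory is needed. In this model a mutant can appear and take over within two stages, so it is enough to watch the stationary chain for two stages.

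Section~2 describes the game. Section~3 defines the dynamics and proves the main theorem. Section~4 settles the remaining parameter values, Section~5 treats self-interaction, and Section~6 concludes. An appendix records a standard fact that is used only in Sections~4 and~5.

\section{Signaling Games}

\subsection{Setup}

Fix $m\ge2$ objects and $n\ge2$ symbols. A \textit{language} $L=(P,Q)$ consists of a map $P$ from objects to symbols and a map $Q$ from symbols to objects. We call the $m+n$ values $P(a)$ and $Q(s)$ its \textit{entries}, and write $\Lmn$ for the set of languages.

An object $a$ and a symbol $s$ are \textit{matched} in $(P,Q)$ if $P(a)=s$ and $Q(s)=a$. The number of matched pairs is the number of objects with $Q(P(a))=a$. It equals $\tr(PQ)$ when the maps are written as binary matrices, and we call it the \textit{trace}. Distinct matched pairs share neither an object nor a symbol, so the trace is at most $\min\{m,n\}$. A language is \textit{aligned} (efficient) if it attains this bound. For $m=n$ this means that $P$ is a bijection and $Q=P^{-1}$.

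When $L=(P,Q)$ meets $L'=(P',Q')$, both receive
\[
u(L,L')=\tr(PQ')+\tr(P'Q).
\]
A pair matched in both languages counts in both terms. Hence
\begin{equation}\label{eq:keep}
u(L,L')\ge u(L,L)\quad\text{if $L'$ keeps every matched pair of $L$.}
\end{equation}

\subsection{The atomic signaling game}

There are $N\ge2$ agents, and a \textit{state} is a list $(L_1,\dots,L_N)\in\Lmn^N$ of their languages. As in equation (2) of \cite{FTS}, agent $i$ has fitness
\begin{equation}\label{eq:fitness}
f_i=\frac1{N-1}\sum_{j\ne i}u(L_i,L_j).
\end{equation}
If a lone mutant uses $L'$ and the other $N-1$ agents use $L$, her fitness minus theirs is
\begin{equation}\label{eq:advantage}
u(L,L')-\frac{(N-2)\,u(L,L)+u(L,L')}{N-1}=\frac{N-2}{N-1}\bigl(u(L,L')-u(L,L)\bigr).
\end{equation}

\section{Evolutionary Dynamics}

\subsection{The model}

The dynamics are those of \cite{FTS}. Fix revision probabilities $p_1,\dots,p_N\in(0,1)$ and a mutation radius $d\ge1$. The distance between two languages is half the number of entries in which they differ. At each stage the agents act simultaneously and independently, as follows.
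\begin{itemize}
\item With probability $1-p_i$, agent $i$ rests and keeps her language.
\item With probability $p_i(1-\epsilon)$, she copies the language of a uniformly chosen agent of maximum fitness.\footnote{Nothing below changes if all imitators share a single draw.}
\item With probability $p_i\epsilon$, she \textit{mutates} to a uniformly chosen language within distance $d$ of her own.
\end{itemize}
Throughout, $0<\epsilon\le\frac12$. Constants, including those in $O(\cdot)$, may depend on $m,n,N,d$ and the $p_i$, but not on $\epsilon$.

\subsection{Stochastically stable states}

Any agent can change any one entry while the others rest. So the chain is irreducible and has a unique stationary distribution $\mu=\mu_\epsilon$. A state $x$ is \textit{stochastically stable} if $\lim_{\epsilon\to0}\mu_\epsilon(x)>0$.

Let $\cH$ be the set of \textit{homogeneous} states $L^N=(L,\dots,L)$, and abbreviate $\mu(L^N)$ to $\mu(L)$. Let $\cO$ be the set of \textit{optimal} states, namely the $L^N$ with $L$ aligned.

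\begin{theorem}\label{thm:main}
Let $m=n$ and $N\ge3$. Then the set of stochastically stable states is $\cO$. More precisely, $\mu(\cO^c)=O(\epsilon)$, and each optimal state has mass $1/n!-O(\epsilon)$.
\end{theorem}

Write $L\to L'$ if $L'$ differs from $L$ in one or two entries and a lone mutant using $L'$ among users of $L$ is at least as fit as they are. The proof consists of one claim about languages and one about $\mu$.

\begin{claim}\label{claim:lang}
\textup{(a)} If $L$ is unaligned, then $L\to L'$ for some $L'$ of larger trace.

\textup{(b)} If $m=n$, $N\ge3$ and $L$ is aligned, then a lone mutant using any $L'\ne L$ is strictly less fit than the users of $L$.
\end{claim}

\begin{proof}
(a) Take an unmatched object $a$ and an unmatched symbol $s$, and reset $P(a)=s$ and $Q(s)=a$. This adds a matched pair and keeps the old ones. Now apply \eqref{eq:keep} and \eqref{eq:advantage}.

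(b) The inequality $u(L,L')\ge u(L,L)=2n$ would force $Q'=P^{-1}=Q$ and $P'=Q^{-1}=P$. So \eqref{eq:advantage} is negative.
\end{proof}

\begin{claim}\label{claim:flow}
\textup{(a)} $\mu(\cH^c)=O(\epsilon)$.

\textup{(b)} If $L\to L'$, then $\mu(L)=O(\mu(L'))$.

\textup{(c)} If $m=n$, $N\ge3$ and $L\to L'$ with $L$ unaligned and $L'$ aligned, then $\mu(L)=O(\epsilon)$.
\end{claim}

\begin{proof}
Run the chain $X_0,X_1,X_2$ for two stages, starting from $\mu$. Since $X_0$ and $X_2$ have the same law, every set $S$ of states satisfies
\begin{equation}\label{eq:balance}
\Pr(X_0\notin S,\ X_2\in S)=\Pr(X_0\in S,\ X_2\notin S).
\end{equation}
Given $X_0$, the two stages contain at least one mutation with probability $O(\epsilon)$, and at least two with probability $O(\epsilon^2)$. Without a mutation, a homogeneous state does not move. Moreover, for some constant $c>0$:
\begin{itemize}
\item Every state leads to $X_2\in\cH$ with probability at least $c$. Let everyone copy the same fittest agent and then rest.
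\item If $L\to L'$, then $L^N$ leads to $X_2=(L')^N$ with probability at least $c\epsilon$. Let one agent mutate to $L'$ while the others rest, and then let everyone copy her.
\end{itemize}

(a) Take $S=\cH$ in \eqref{eq:balance} to get $c\,\mu(\cH^c)\le O(\epsilon)$.

(b) Take $S=\{(L')^N\}$ to get $c\epsilon\,\mu(L)\le O(\epsilon)\,\mu(L')$.

(c) Take $S=\cB$, the set of states in which at least $N-1$ agents share an aligned language. Then
\begin{equation}\label{eq:B}
\begin{gathered}
\cB\cap\cH=\cO,\qquad\text{a stage with one mutation takes $\cO$ into $\cB$,}\\
\text{and a stage with no mutation takes $\cB$ into $\cB$.}
\end{gathered}
\end{equation}
The last property holds because, by Claim~\ref{claim:lang}(b), nobody copies a lone mutant. So leaving $\cB$ takes two mutations from $\cO$, and at least one from $\cB\setminus\cO\subseteq\cH^c$. Since $L^N\notin\cB$ and $(L')^N\in\cB$, \eqref{eq:balance} and (a) give
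\[
c\epsilon\,\mu(L)\le O(\epsilon^2)+O(\epsilon)\,\mu(\cH^c)=O(\epsilon^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From an unaligned $L$, follow the arrows of Claim~\ref{claim:lang}(a) until the language is aligned. Apply Claim~\ref{claim:flow}(c) to the last arrow and Claim~\ref{claim:flow}(b) to the earlier ones. This gives $\mu(L)=O(\epsilon)$, and with Claim~\ref{claim:flow}(a) we obtain $\mu(\cO^c)=O(\epsilon)$.

Relabeling the symbols preserves payoffs and distances, hence the transition probabilities, and hence $\mu$. It permutes the $n!$ optimal states transitively, so each has mass $\mu(\cO)/n!=1/n!-O(\epsilon)$.
\end{proof}

\subsection{Discussion}

Claim~\ref{claim:flow} is all the probability that the proof needs. It replaces the resistances, the tree theorem and the rewiring in \cite{FTS}. Its part (b) is a quantitative form of the observation in \cite{NS} that stochastic stability propagates along single mutations. One could instead insert Claim~\ref{claim:lang} into Ellison's theorem \cite{Ellison} to exclude the non-optimal states, but the work would then lie in the proof of that theorem.

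The proof does not assume that the trace is monotone along arrows, and in fact it is not. With objects $1,2$ and symbols $\alpha,\beta,\gamma$, list the entries in order and take
\[
P=(\alpha,\beta),\quad Q=(1,2,1),\qquad P'=(\gamma,\beta),\quad Q'=(1,2,2).
\]
Then $\tr(PQ)=\tr(PQ')=\tr(P'Q)=2$, so $(P,Q)\to(P',Q')$, although $\tr(P'Q')=1$. The mutant communicates perfectly with the residents, and her defect shows only after they have copied her. Adding a third object with $P(3)=P'(3)=\beta$ gives the same four traces with $m=n=3$.

The proof of Claim~3 in \cite{FTS} uses the assertion that lowering the trace takes at least two mutations, which these examples contradict. For $m=n$ and $N\ge3$ the conclusion survives, by Theorem~\ref{thm:main}. In all other cases it does not, as we show next.

\section{Unequal numbers of objects and symbols, or two agents}

\begin{theorem}\label{thm:rest}
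If $m\ne n$ or $N=2$, then the set of stochastically stable states is $\cH$.
\end{theorem}

A language with constant $P$ has trace one, so $\cH\ne\cO$. Thus Theorem~\ref{thm:main} covers every case in which Theorem~2 of \cite{FTS} holds.

\begin{claim}\label{claim:connected}
If $m\ne n$ or $N=2$, then a path of arrows leads from any language to any other.
\end{claim}

\begin{proof}
For $N=2$ the difference \eqref{eq:advantage} vanishes, so every change of one entry is an arrow. Now let $m\ne n$. Exchanging objects with symbols, and $P$ with $Q$, preserves payoffs and distances, so we may assume $m<n$.

We first show how to reset one entry $P(a)$ to any symbol $s$, with no other net change. Choose a symbol $h$ outside the range of $P$ and an object $b\ne a$, and let $q=Q(h)$. Make the following moves, skipping any that changes nothing. In each case we check that $u(L,L')\ge u(L,L)$ for the old language $L$ and the new language $L'$, so that the move is an arrow by \eqref{eq:advantage}.
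\begin{enumerate}
\item Set $Q(h)=a$. The symbol $h$ is unmatched, so \eqref{eq:keep} applies.
\item Set $P(a)=h$ and $Q(h)=b$ together. The old $P$ never uses $h$, so $\tr(PQ')=\tr(PQ)$. The old $Q$ reads $h$ as $a$, so $\tr(P'Q)\ge\tr(PQ)$.
\item Set $P(a)=s$ and $Q(h)=q$ together. Before this move $Q(P(a))=b\ne a$ and $P(Q(h))=P(b)\ne h$. So $a$ and $h$ are unmatched, and \eqref{eq:keep} applies.
\end{enumerate}
Thus $P$ can be changed at will while $Q$ stays fixed. To reset an entry $Q(s)$, first make $P$ avoid $s$. Then $s$ is unmatched and \eqref{eq:keep} applies. We can therefore reach any desired $Q$, and then any desired $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
By Claims~\ref{claim:connected} and~\ref{claim:flow}(b), the masses of any two homogeneous states are within a constant factor of each other. By Claim~\ref{claim:flow}(a), their sum tends to one. So each is bounded away from zero as $\epsilon\to0$, while all other masses tend to zero. The limits exist by the appendix.
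\end{proof}

\section{Dynamics with self-interaction}

The failure in Theorem~\ref{thm:rest} arises because a lone mutant is never tested against her own language. Suppose that \eqref{eq:fitness} is replaced by
\begin{equation}\label{eq:self}
g_i=\frac1N\sum_{j=1}^N u(L_i,L_j).
\end{equation}
This agrees with the verbal description in Section~2.3 of \cite{FTS}, where the partner is drawn from all $N$ agents. The formula and the calculations there use \eqref{eq:fitness}.

\begin{theorem}\label{thm:self}
Under the fitness \eqref{eq:self}, for all $m,n,N\ge2$, the set of stochastically stable states is $\cO$, and $\mu(\cO^c)=O(\epsilon)$.
\end{theorem}

\begin{proof}
Define arrows as before, using \eqref{eq:self}. The advantage of a lone mutant is now
\begin{equation}\label{eq:selfadv}
\frac{N-2}{N}\bigl(u(L,L')-u(L,L)\bigr)+\frac1N\bigl(u(L',L')-u(L,L)\bigr).
\end{equation}
For the language built in Claim~\ref{claim:lang}(a) both terms are nonnegative, so that claim still holds. The proofs of Claim~\ref{claim:flow}(a) and (b) do not use the formula for fitness.

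The proof of Claim~\ref{claim:flow}(c) needs only a set satisfying \eqref{eq:B}. Enlarge $\cB$ by the states in which every agent's language is aligned. The first two properties in \eqref{eq:B} are clear, and imitation keeps all languages aligned if they already are. Any other state of $\cB$ has one unaligned mutant among users of an aligned $L$. Since $u(L,L)=2\min\{m,n\}$ is the largest possible payoff, the first term of \eqref{eq:selfadv} is nonpositive and the second is negative. So nobody copies her, and the third property holds too. As in Theorem~\ref{thm:main}, it follows that $\mu(\cO^c)=O(\epsilon)$.

It remains to compare the optimal states. Assume $m\le n$, exchanging objects and symbols if necessary. A language is then aligned exactly when $P$ is injective and $Q$ inverts $P$ on its range. Changing $Q$ at one symbol outside that range preserves alignment and makes \eqref{eq:selfadv} zero, so it is an arrow. By Claim~\ref{claim:flow}(b), optimal states with the same $P$ have masses within a constant factor of each other. Relabeling the symbols preserves $\mu$ and carries any injective $P$ to any other. Hence all optimal states have comparable masses, and each has a positive limit.
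\end{proof}

\section{Concluding Remarks}

Balancing flows over two stages determines the stochastically stable states of the main model of \cite{FTS} for all $m,n,N\ge2$ and $d\ge1$. They are the optimal states when $m=n$ and $N\ge3$, and all homogeneous states otherwise. With self-interaction they are the optimal states in every case.

We have not considered the localized competition dynamics of \cite{FTS}. Nor have we computed the limiting masses for $m\ne n$ under \eqref{eq:fitness}. It would be interesting to know how much efficiency is lost there in the long run, and how the loss depends on $N$.

\begin{appendices}
\section{Existence of the Limiting Distribution}

Under either fitness function, the transition probabilities are polynomials in $\epsilon$. The stationarity equations, with one of them replaced by $\sum_x\mu_\epsilon(x)=1$, form a linear system that is nonsingular by irreducibility. By Cramer's rule, each $\mu_\epsilon(x)$ is a rational function of $\epsilon$. It is bounded on $(0,\frac12]$, so it has a limit as $\epsilon\to0$.
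\end{appendices}

\end{document}
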